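# Classical algorithms for typical SYK Hamiltonians: sublinear cost in the inverse precision at fixed temperature and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, King and Schuster showed that classical simulation of sparse random non-local Hamiltonians matches the $1/\varepsilon^2$ cost of sampling on a quantum computer, and asked whether this extends to few-body interactions. We prove a stronger precision bound for the Gaussian Sachdev–Ye–Kitaev (SYK) model of $N$ fermions with fixed even interaction order $q\ge4$. Fix an inverse temperature $\beta>0$, the evolution times, and any $\eta>0$. For inverse-polynomial $\varepsilon$, we compute few-body thermal values and time-ordered and out-of-time-order correlators of a typical instance in classical time $O(N^C\varepsilon^{-\gamma_q-\eta})$. Here $C$ does not depend on $\varepsilon$, $\gamma_4=2/3$, and every $\gamma_q$ is less than one. This beats the $1/\varepsilon$ scaling of quantum simulation with amplitude estimation. For times and inverse temperatures up to $N^{(q-2)/4-\Omega(1)}$, the algorithm runs in polynomial time if it is given $O(\log N)$ bits that do not depend on the instance. We do not know how to compute these bits efficiently in that range, but their existence yields polynomial-size classical circuits for typical instances.

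## 1 Introduction

A quantum computer learns an observable by measuring it. Error $\varepsilon$ takes order $1/\varepsilon^2$ repetitions, or order $1/\varepsilon$ with amplitude estimation. The second rate, known as Heisenberg scaling, is optimal when the simulation is used as a black box [1]. This cost matters especially for random Hamiltonians. Their observables concentrate, so only a precise calculation can tell one instance from another.

Ding, King and Schuster [2] recently made this comparison for the sparse Pauli model of Chen et al. [3]. Their free cumulant expansion has classical cost $\varepsilon^{-2-o(1)}$, even at nearly linear times and inverse temperatures. Fast matrix multiplication lowers the exponent to $2\omega/3\ge4/3$, so amplitude estimation still wins. Their model is also fully non-local. They asked whether the quadratic precision dependence, the long times and the low temperatures can be reached in the SYK model [4],

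$$H=\sigma\sum_{|I|=q}J_I\psi_I,\qquad \sigma=N^{-(q-1)/2}.\tag{1}$$

Here $N$ is even, $\psi_1,\dots,\psi_N$ are Majorana operators with $\{\psi_i,\psi_j\}=2\delta_{ij}$, and the $J_I$ are independent standard Gaussians. For an even set $I\subseteq[N]$ we write $\psi_I=i^{|I|/2}\prod_{j\in I}\psi_j$, in increasing order.

We show that, at any fixed $\beta>0$ and fixed times, classical computation scales better in the precision than quantum simulation does. For $q=4$ and inverse-polynomial $\varepsilon$, few-body correlators of a typical instance cost $N^{O(1)}\varepsilon^{-2/3-\eta}$. The exponent does not depend on the temperature, the times, or the ordering of the operators.

The algorithm combines a short table of disorder averages with tensor networks built from the given couplings. The second part remains polynomial for times and inverse temperatures up to $N^{(q-2)/4-\Omega(1)}$, far beyond the expected scrambling time of order $\log N$. In this range our result is non-uniform, because we can compute the table efficiently only at fixed parameters. It shows that any superpolynomial classical difficulty there lies in finding a few numbers shared by all instances.

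## 2 Main results

### 2.1 Review of the SYK model

The SYK model has been a leading candidate for average-case quantum advantage. Gaussian states fail to reach its low energies [5], and its low-energy states require large circuits [6].

Recent work has weakened this case. Zlokapa and Kiani [7] argued that local thermal values take quasipolynomial classical time at constant temperature, and Zlokapa [8] proved this at high temperature. Swingle [9] gave a non-rigorous diagrammatic expansion for single instances, including short real times. He [10] derived the limiting free energy at all temperatures.

The strongest rigorous algorithm is due to Schmidhuber and Zlokapa [11]. For $q=4$ and fixed $\beta$, it computes few-body thermal values to error $N^{-\kappa}$ in polynomial time. Its exponent is stated as an unspecified constant depending on $\beta$ and $\kappa$, among other parameters. They list growing times and rigorous algorithms for out-of-time-order correlators as open directions.

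We study the general few-body correlator

$$\mathcal C_a(J)=\operatorname{Tr}\big(\rho_\beta\,\psi_{a_1}(t_1)\cdots\psi_{a_r}(t_r)\big),\qquad \psi(t)=e^{iHt}\psi e^{-iHt},\tag{2}$$

where $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ and $r$ is a fixed even number. Indices and times may repeat and come in any order. Thus (2) covers thermal values, time-ordered correlators, and out-of-time-order correlators of every fixed order. As in [2], running times count arithmetic operations.

### 2.2 Classical algorithm at fixed temperature and time

Define

$$\gamma_q=\frac{2q}{\pi(q-2)}\arcsin\frac{q-2}{q}.$$

Then $\gamma_4=2/3$ and $\gamma_6\approx0.70$. Every $\gamma_q$ is less than one, since $\arcsin x<\pi x/2$ on $(0,1)$.

**Theorem 1 (Sublinear cost in the inverse precision).** *Fix even $q\ge4$, even $r$, and $\eta,A>0$. There is $C=C(q,r,\eta,A)$ with the following property. For all fixed $\beta>0$, $t_1,\dots,t_r\in\mathbb R$ and $\kappa>0$, a deterministic classical algorithm computes $\mathcal C_a(J)$ to error $\varepsilon=N^{-\kappa}$ in time*

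$$O\big(N^{C}\varepsilon^{-\gamma_q-\eta}\big).$$

*For each $a$ and all sufficiently large $N$, it succeeds with probability at least $1-N^{-A}$ over $J$.*

The implied constant and the threshold on $N$ may depend on all the fixed parameters. The exponent $C$ does not depend on $\kappa$. Hence, for small $\eta$ and large $\kappa$, the whole classical computation takes fewer steps than the number of simulation calls needed by amplitude estimation. This is a comparison with quantum *simulation*: a quantum computer could also run our algorithm.

### 2.3 Classical algorithm at long times and low temperatures

Let $T=1+\beta+2\sum_j|t_j|$.

**Theorem 2 (Polynomial times and inverse temperatures, given a table).** *Fix even $q\ge4$, even $r$, $\eta,A>0$ and $0<\alpha<1$. There are $c,C>0$ such that the following holds for large $N$. Suppose $\beta\ge0$,*

$$T\le N^{\alpha(q-2)/4},\qquad e^{-N^c}\le\varepsilon<1.$$

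*There is a table, independent of $J$ and $a$, from which a deterministic classical algorithm computes $\mathcal C_a(J)$ to error $\varepsilon$ in time*

$$N^C\varepsilon^{-\gamma_q/(1-\alpha)-\eta},$$

*with probability at least $1-N^{-A}$ over $J$. The table has at most $(N/\varepsilon)^\eta$ bits, and $O(\log N)$ bits if $\varepsilon$ is inverse-polynomial.*

For $q=4$, given the table, the precision exponent stays below one up to $T=N^{1/6-\Omega(1)}$ and below two up to $T=N^{1/3-\Omega(1)}$. It stays finite up to $T=N^{1/2-\Omega(1)}$. For $q\ge8$, the theorem includes $\beta\gg N$, where the usual large-$N$ expansion is not expected to apply.

**Corollary 3 (Small classical circuits).** *Fix $q,r,\alpha$ as above and $\kappa>0$. There are polynomial-size classical circuits that, with probability at least $1-N^{-\kappa}$ over $J$, estimate (2) to error $N^{-\kappa}$ for all $a,\beta,t$ with $T\le N^{\alpha(q-2)/4}$.*

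*Consequently, unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, this task is not $\mathsf{BQP}$-hard under randomized polynomial-time reductions in which each query has Gaussian-distributed couplings and size polynomially related to the input length.*

## 3 Our algorithms

### 3.1 Expansion in the couplings

Write $\mathcal C_a=F_a/W$, where

$$F_a=\frac{\operatorname{Tr}\big(e^{-\beta H}\psi_{a_1}(t_1)\cdots\psi_{a_r}(t_r)\big)}{\mathbb E\operatorname{Tr}e^{-\beta H}},\qquad W=\frac{\operatorname{Tr}e^{-\beta H}}{\mathbb E\operatorname{Tr}e^{-\beta H}}.$$

Thus $W$ is the case $r=0$ of $F_a$. As in [9, 11], we expand in Hermite polynomials of $J$. We prove that the terms of degree at least $\ell$ have total size $O(\Delta_\ell^\ell)$, where

$$\Delta_\ell=T\,(4q\ell\ln N)^{q/4}\,N^{-(q-2)/4}.\tag{3}$$

The proof uses entanglement between two copies of the system. The squared norm of a derivative of $F_a$ is a two-copy amplitude with insertions of $\sum_i\psi_i\otimes\bar\psi_i$. This operator has norm $N$, but its size is only about $\sqrt N$ on vectors of low Schmidt rank. Time evolution acts on each copy separately, so it never raises that rank. This is why (3) grows only linearly in $T$. The argument extends the commutation-index bound of [6] from the first derivative to all derivatives.

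### 3.2 Diagrams and their cost

The ensemble is invariant under $O(N)$. Each Hermite term is therefore a combination of diagrams, whose vertices are copies of $J$ and whose edges are summed indices. This structure appears in [9, 11] and in the tensor cumulants of Kunisky, Moore and Wein [12]. The diagrams play the role that free cumulants play in [2], and their coefficients form our table.

The quadratic law in [2] comes from adding up a diagram term by term. An SYK diagram can instead be contracted one vertex at a time [13], at a cost set by the number of open edges. For $q=4$, a theorem of Gaspers [14] orders the $k$ vertices so that at most $k/3+o(k)$ edges are ever open. The order-$k$ term thus has size at most about $N^{-k/2}$ and cost about $N^{k/3}$. The ratio of the exponents is $2/3$.

### 3.3 Classical algorithm

1. Choose $\ell$ so that $\Delta_\ell^\ell\ll\varepsilon$.
2. Compute, or read from the table, the coefficients of diagrams with fewer than $\ell$ vertices.
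3. Contract each diagram on the given couplings, in an optimal vertex order.
4. Sum the results to approximate $F_a$ and $W$, and return the ratio.

### 3.4 Computing the table

For Theorem 1, Step 2 must not spoil the precision exponent. We carry it out in time $\operatorname{polylog}N$. At imaginary times, the table has an expansion in $1/N$ whose coefficients are analytic in $\beta^2$ near the whole nonnegative axis. We evaluate them by analytic continuation from $\beta=0$. A second continuation reaches real times.

The expansion needs concentration around the Schwinger–Dyson solution and invertibility of the ladder operator. Schmidhuber and Zlokapa [11] established these for $q=4$ by a cavity method. We give a separate short proof for every even $q\ge4$, using reflection positivity [15].

## 4 Discussion

Ding, King and Schuster suggested that the agreement between classical cost and quantum sampling cost may be a general feature of random Hamiltonians. In the SYK model at fixed temperature and time, the classical cost is smaller still. Few-body interactions help, because they produce diagrams of bounded degree. Our comparison is asymptotic: $C$ grows as $\eta\to0$, and we make no claim about practical system sizes.

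The main open problem is to compute the table when $T$ is a power of $N$. By Theorem 2, a polynomial-time solution would give a uniform polynomial-time simulation of typical instances throughout that theorem's range. We also do not know whether the exponent $\gamma_q$ or the limit $N^{(q-2)/4}$ is optimal.

---

# Appendices

# Part I. Computing the dependence on the instance

In this part we bound the Hermite tail (Appendix A), evaluate diagrams (Appendix B), and prove Theorem 2 and Corollary 3 (Appendix C).

## A Decay of the Hermite expansion

Bars denote entrywise complex conjugation. Let $\Gamma=\sum_j\psi_j\otimes\bar\psi_j$.

**Lemma A.1.** *If a unit vector $\phi$ has Schmidt rank at most $R$, then $\|\Gamma\phi\|\le2\sqrt{N\ln(2R)}$.*

*Proof.* The summands of $\Gamma$ are commuting Hermitian involutions, and so are the operators $\psi_j\otimes\psi_j$. For unit vectors $x,y$ and $u>0$,

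$$\begin{aligned}\langle\cosh u\Gamma\rangle_{x\otimes\bar y}&=\sum_{|S|\text{ even}}(\cosh u)^{N-|S|}(\sinh u)^{|S|}\langle\psi_S\rangle_x\langle\psi_S\rangle_y\\&=\operatorname{Re}\Big\langle\prod_j(\cosh u+i\sinh u\;\psi_j\otimes\psi_j)\Big\rangle_{x\otimes y}\le(\cosh2u)^{N/2}\le e^{Nu^2}.\end{aligned}$$

Apply $(\cosh u\Gamma)^{1/2}$ to the Schmidt decomposition of $\phi$. The triangle inequality gives $\langle\cosh u\Gamma\rangle_\phi\le Re^{Nu^2}$. Since $v\mapsto\cosh(u\sqrt v)$ is convex, Jensen's inequality gives $\cosh(u\|\Gamma\phi\|)\le Re^{Nu^2}$. Take $u=\sqrt{\ln(2R)/N}$. ∎

**Lemma A.2.** *Let $\rho$ be a full-rank density matrix, let $U_0,\dots,U_s$ be unitary, and let $y_0,\dots,y_s\ge0$ sum to one. Then*

$$\sum_{i_1,\dots,i_s}\big|\operatorname{Tr}(\rho^{y_0}U_0\,\psi_{i_1}\rho^{y_1}U_1\cdots\psi_{i_s}\rho^{y_s}U_s)\big|^2\le(4sN\ln N)^{s/2}.$$

*Proof.* For a unit vector $x$ and unitaries $V_j$,

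$$\sum_{i_1,\dots,i_s}|\langle V_0\psi_{i_1}V_1\cdots\psi_{i_s}V_s\rangle_x|^2=\big\langle(V_0\otimes\bar V_0)\Gamma(V_1\otimes\bar V_1)\cdots\Gamma(V_s\otimes\bar V_s)\big\rangle_{x\otimes\bar x}.$$

Each $\Gamma$ multiplies the Schmidt rank by at most $N$, and the other factors preserve it. Every $\Gamma$ therefore acts on a vector of rank at most $N^{s-1}$. Lemma A.1 bounds the expression by $(4sN\ln N)^{s/2}$.

Now regard the traces in the statement as a vector depending analytically on complex $y_j$ with $\sum_jy_j=1$. By the three-lines theorem, the supremum of its norm over $\operatorname{Im}y$ is log-convex in $\operatorname{Re}y$. It suffices to bound it at the vertices of the simplex. There one power of $\rho$ is $\rho$ times a unitary, and the others are unitary. Diagonalize $\rho$, use cyclicity of the trace, and apply the first paragraph to each eigenvector. ∎

Let $F^{<\ell}$ denote the projection of $F$ onto polynomials in $J$ of degree less than $\ell$, in Gaussian $L^2$.

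**Proposition A.3 (Hermite tail).** *If $\Delta_1\le1/2$, then for $F\in\{F_a,W\}$ and every $\ell\ge1$,*

$$\mathbb E|F-F^{<\ell}|^2\le2\Delta_\ell^{2\ell},\qquad\Pr(W<1/2)\le e^{-1/(8\Delta_1^2)}.$$

*Proof.* The exponentials in $F$ form a time contour of length at most $T$. By Duhamel's formula, $\partial_{I_1}\cdots\partial_{I_k}F$ is $\sigma^k$ times a $k$-fold contour integral of the trace with $\psi_{I_1},\dots,\psi_{I_k}$ inserted. At fixed insertion points, the integrand is $W$ times a trace as in Lemma A.2, up to a phase, with $s=qk$. Minkowski's and Hölder's inequalities give, respectively,

$$\|\nabla^kF\|_2\le W(\sigma T)^k(4qkN\ln N)^{qk/4}=W\Delta_k^k,\qquad|\partial_{I_1}\cdots\partial_{I_k}F|\le W(\sigma T)^k.\tag{4}$$

Since $\mathbb EW=1$, the Gaussian Poincaré inequality gives $\mathbb EW^2-1\le\Delta_1^2\,\mathbb EW^2$. Hence $\mathbb EW^2\le2$. If $F_k$ is the degree-$k$ Hermite component of $F$, then

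$$\mathbb E\|\nabla^\ell F\|_2^2=\sum_{k\ge\ell}\frac{k!}{(k-\ell)!}\,\mathbb E|F_k|^2.$$

This proves the first claim.

By (4), $\ln W$ is $\Delta_1$-Lipschitz. Gaussian concentration gives $\mathbb E\ln W\ge-\Delta_1^2/2$, and then $\Pr(W<1/2)\le\exp[-(\ln2-1/8)^2/(2\Delta_1^2)]$. ∎

## B Evaluating diagrams

Extend $J_I$ and $\partial_I$ antisymmetrically to all $q$-tuples of indices. Define a tensor with $2p=qk+r$ indices by

$$\Theta_k(\mathbf i_1,\dots,\mathbf i_k,a)=\mathbb E\,\partial_{\mathbf i_1}\cdots\partial_{\mathbf i_k}F_a.$$

For a pairing $\pi$ of the $2p$ positions, let $\delta_\pi$ be the product of Kronecker deltas over its pairs.

**Lemma B.1.** *Suppose $p\le N$ and $\sigma T\le1$. Then $\Theta_k=\sum_\pi c_\pi\delta_\pi$ with $|c_\pi|\le1$. The degree-$k$ Hermite component of $F_a$ is*

$$\frac1{k!\,(q!)^k}\sum_\pi c_\pi\sum_{\mathbf i_1,\dots,\mathbf i_k}\delta_\pi(\mathbf i_1,\dots,\mathbf i_k,a)\;{:}J_{\mathbf i_1}\cdots J_{\mathbf i_k}{:}\,,\tag{5}$$

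*where colons denote the Wick product.*

*Proof.* Since $N$ is even, every $O\in O(N)$ has a unitary $U$ with $U\psi_iU^\dagger=\sum_jO_{ji}\psi_j$. Conjugating inside the trace gives $F(O^{\otimes q}J)=O^{\otimes r}F(J)$. The law of $J$ is invariant, so $\Theta_k$ is an invariant tensor. The $\delta_\pi$ span the invariant tensors [16].

Give the $p$ pairs of $\pi$ distinct labels. At this entry only $\delta_\pi$ is nonzero, so $c_\pi$ is an entry of $\Theta_k$ and (4) bounds it. Finally, (5) is the standard formula $\frac1{k!}\langle\mathbb E\nabla^kF,{:}J^{\otimes k}{:}\rangle$. ∎

The *table* consists of the $c_\pi$ with $k<\ell$, for both $F_a$ and $W$.

A Wick product is a signed sum over partial matchings of its factors. Each matched pair is replaced by the covariance $\mathbb EJ_{\mathbf i}J_{\mathbf j}=\det(\delta_{i_bj_{b'}})$. The inner sum in (5) therefore becomes at most $(k\,q!)^k$ tensor networks, multiplied by explicit signs, powers of $N$, and deltas in $a$. Each network has at most $k$ copies of $J$, whose legs are paired or pinned to some $a_j$. Networks with self-loops vanish by antisymmetry.

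The *width* of a vertex order is the largest number of edges between a prefix and its complement. Contracting a network in an order of width $w$ takes $O(kN^{w+q})$ operations.

The next bound is due to Gaspers [14]. See Lyons [17] for the earlier large-girth bisection bound. We include a proof because our diagrams have parallel edges.

**Lemma B.2.** *Let $w_q=\frac q{2\pi}\arcsin\frac{q-2}q$ and $\eta>0$. Every loopless multigraph with $k$ vertices and maximum degree at most $q$ has an order of width at most $(w_q+\eta)k+O_{q,\eta}(1)$.*

*Proof.* Embed the graph in a $q$-regular one by taking two copies and joining each vertex to its twin by enough parallel edges. The universal cover is the $q$-regular tree.

On the tree, let $p_v$ be the average of the uniform distributions on the spheres of radii $1,\dots,L$ about $v$. For adjacent $u,v$, there are $(q-1)^j$ vertices at distance $j$ from $u$ and $j+1$ from $v$. Hence

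$$\sum_z\sqrt{p_u(z)p_v(z)}=\Big(1-\frac1L\Big)\frac{2\sqrt{q-1}}q=:\cos\varphi_L.$$

Push these distributions down to the graph. By Cauchy–Schwarz, the left side can only increase. Set $x_v=\sum_z\sqrt{p_v(z)}\,g_z$, with independent standard Gaussians $g_z$, and order the original vertices by $x_v$.

For an edge $uv$, write $x_v=x_u\cos\varphi+y\sin\varphi$, where $\varphi\le\varphi_L$ and $y$ is a standard Gaussian independent of $x_u$. The stationary process $x_u\cos t+y\sin t$ crosses a given level at most twice per period. So a given level separates $x_u$ from $x_v$ with probability at most $\varphi_L/\pi$.

Divide the line into $B$ intervals of equal Gaussian measure. Count the edges crossing each endpoint and the vertices in each interval. These counts have variance $O_{q,L}(k)$, because distant $x_v$ are independent. For large $k$, with positive probability all of them are within $k/B$ of their means. The width is then at most $qk\varphi_L/(2\pi)+(2q+1)k/B$. Take $L$ and $B$ large, noting that $\varphi_L\to\arcsin\frac{q-2}q$. ∎

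## C The full algorithm given the table

*Proof of Theorem 2.* Let $\nu=(1-\alpha)(q-2)/4$ and $\varepsilon'=\varepsilon N^{-A}/100$. For a small constant $c>0$, set

$$\ell=\Big\lceil\frac{\ln(1/\varepsilon')}{(\nu-qc)\ln N}\Big\rceil.$$

For large $N$ we have $q\ell+r\le N^c$. Hence $\Delta_\ell\le N^{-\nu+qc}$ and $\Delta_\ell^\ell\le\varepsilon'$.

**Approximation.** Store each $c_\pi$ to error $\varepsilon'N^{-(q\ell+r)}$. The $L^2$ norm of (5) is at most the Euclidean norm of its coefficient tensor. Also $\|\delta_\pi\|_2=N^{p/2}$, and there are at most $(2p)^p$ pairings. Rounding therefore adds at most $\varepsilon'$ in $L^2$.

By Proposition A.3, the computed values $\widehat F_a$ and $\widehat W$ each have $L^2$ error at most $3\varepsilon'$. By Chebyshev's inequality and the same proposition, with probability at least $1-N^{-A}$ both errors are at most $\varepsilon/8$ and $W\ge1/2$. Since $|F_a|\le W$, we then have $|\widehat F_a/\widehat W-\mathcal C_a|\le\varepsilon$.

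**Running time.** The number of networks is $N^{O(c(\ell+r))}$, with an implied constant depending only on $q$. The same bound covers the size of the table and an exhaustive search over vertex orders. By Lemma B.2, for any $\eta'>0$ the total time is

$$N^{(w_q+\eta'+O(c))\ell+O(1)}.$$

Now $N^\ell\le N(1/\varepsilon')^{1/(\nu-qc)}$ and $w_q/\nu=\gamma_q/(1-\alpha)$. Taking $c$ and $\eta'$ small gives the stated time and table size. If $\varepsilon$ is inverse-polynomial, then $\ell=O(1)$ and the table has $O(1)$ entries of $O(\log N)$ bits. ∎

*Proof of Corollary 3.* Except with exponentially small probability, all $|J_I|\le N$. Then (2) is $\operatorname{poly}(N)$-Lipschitz in $\beta$ and $t$, so it suffices to treat a grid of polynomial size. Hard-wire the table for each grid point. Take $A$ large enough for a union bound over the grid and all $a$. The polynomials have constant degree, so $O(\log N)$-bit arithmetic suffices.

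Given a reduction, use these circuits, with a large enough $\kappa$, in place of its oracle. With probability $1-o(1)$, every answer is accurate. Amplifying and fixing the random bits gives polynomial-size circuits for the original problem. ∎

# Part II. Computing the table

In this part $q$ and $\beta>0$ are fixed, and $\lambda=\beta^2/(q-1)!$. We derive the equations of the averaged model (Appendix D), prove concentration (Appendix E), obtain the $1/N$ expansion (Appendix F), and prove Theorem 1 (Appendix G).

## D The averaged model

Let $\chi_i(s)$ be anticommuting symbols with $\chi_i(s+1)=-\chi_i(s)$. A *monomial* is a product of these symbols. A *polynomial* is a finite sum of integrals of monomials against finite complex measures. Its norm $\|\cdot\|_1$ is the infimum of the total variation over such representations. For $x=(s,s')$, put

$$Q(x)=\frac1N\sum_i\chi_i(s)\chi_i(s'),\qquad G_0(x)=\operatorname{sgn}\sin\pi(s-s').$$

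The symbol $*$ denotes composition of kernels over one period. Powers of kernels are pointwise.

Let $\langle\cdot\rangle_0$ be given by the fermionic Wick rule with covariance $\delta_{ij}G_0$. Following [11, Section 2.1], define

$$\langle Y\rangle=\frac{\langle Ye^S\rangle_0}{\langle e^S\rangle_0},\qquad S=\frac{N\lambda}{2q}\iint Q^q.$$

Normalized traces of Majorana operators obey the same Wick rule. Expanding the exponentials and averaging over $J$ therefore gives, for $1>s_1>\dots>s_d\ge0$,

$$\langle\chi_{i_1}(s_1)\cdots\chi_{i_d}(s_d)\rangle=\frac{\mathbb E\operatorname{Tr}\big(e^{-\beta(1-s_1)H}\psi_{i_1}e^{-\beta(s_1-s_2)H}\cdots\psi_{i_d}e^{-\beta s_dH}\big)}{\mathbb E\operatorname{Tr}e^{-\beta H}}.\tag{6}$$

Coincident times cause no difficulty. Shift any chosen fields by small independent symmetric random times and average. By the Wick rule, the original value is recovered as the shifts tend to zero.

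We use three properties.

**Boundedness and symmetry.** Hölder's inequality in (6) gives $|\langle Y\rangle|\le\|Y\|_1$. The functional is invariant under *rotations*, meaning common shifts of all times.

**Reflection positivity.** Let $\theta$ be the antilinear, order-reversing map with $\theta\chi_i(s)=\chi_i(1-s)$. If all times in $Y$ lie in $(0,1/2)$, then $\langle\theta(Y)Y\rangle\ge0$, because the trace in (6) has the form $\operatorname{Tr}B^\dagger B$. By rotation, the same holds for any half circle and its reflection. We write $\theta x=(1-s',1-s)$, so that $\theta Q(x)=Q(\theta x)$.

**Loop equation.** Define

$$\mathcal E=Q-G_0-\lambda\,G_0*Q^{q-1}*Q.$$

Let $\mathcal D_x$ be the even derivation with $\mathcal D_x\chi_j(u)=-G_0(s,u)\chi_j(s')$. In $\langle Q(x)Ye^S\rangle_0$, the field $\chi_i(s)$ contracts with $\chi_i(s')$, with $e^S$, or with $Y$. The first two cases give the subtracted terms of $\mathcal E$, so

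$$\langle\mathcal E(x)Y\rangle=N^{-1}\langle\mathcal D_xY\rangle.\tag{7}$$

We quote one fact about the Schwinger–Dyson equation $\mathcal E=0$, rescaled to our normalization.

**Lemma D.1 (He [10, Lemma 2.4]).** *For each $\lambda\ge0$, exactly one antiperiodic solution $G(s-s')$ of $\mathcal E=0$ has the form*

$$G(s)=\int\frac{\cosh(\omega(1/2-s))}{\cosh(\omega/2)}\,dm(\omega),\qquad0<s<1,\tag{8}$$

*with $m$ a probability measure. It is continuous in $\lambda$ in the uniform norm.*

We set $G(0)=0$. Let $\mathcal B$ be the space of bounded Borel kernels that are antisymmetric and antiperiodic in each argument, with the supremum norm. The *ladder operator* on $\mathcal B$ is

$$Kf=(q-1)\lambda\;G*(G^{q-2}f)*G.$$

It maps bounded sets to uniformly Lipschitz sets, so it is compact. Call $\lambda$ *regular* if $1-K$ is invertible.

Let $\mathcal Mf=f+\lambda G*G^{q-1}*f$. The equation for $G$ shows that $\mathcal M$ inverts $f\mapsto f-\lambda G_0*G^{q-1}*f$, and that $\mathcal MG_0=G$. With $\widetilde Q=Q-G$, it follows that

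$$\mathcal M\mathcal E=(1-K)\widetilde Q+(\text{terms of degrees }2,\dots,q\text{ in }\widetilde Q).\tag{9}$$

Put $\mu_p=\langle\widetilde Q(x_1)\cdots\widetilde Q(x_p)\rangle$, with $\mu_0=1$ and $\mu_{-1}=0$. Take $x=x_1$ and $Y=\widetilde Q(x_2)\cdots\widetilde Q(x_p)$ in (7). Apply $\mathcal M$, antisymmetrize in the two times of $x_1$, and invert $1-K$. For regular $\lambda$ this gives the ladder recursion (compare [11]),

$$\mu_p=\sum_{j=1}^{q-1}\mathsf A_{p,j}\mu_{p+j}+\frac1N\big(\mathsf B_{p,1}\mu_{p-1}+\mathsf B_{p,2}\mu_{p-2}\big).\tag{10}$$

The operators do not depend on $N$. In supremum norm, $\|\mathsf A_{p,j}\|=O(1)$ and $\|\mathsf B_{p,j}\|=O(p)$.

## E Concentration around the Schwinger–Dyson solution

The equation $\mathcal E=0$ may have complex solutions other than $G$. We first show that long products are controlled by their values on the set of all solutions. We then use reflection positivity to discard every solution except $G$.

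### E.1 The algebra of solutions

Treat the $Q(x)$ as abstract commuting symbols, antisymmetric and antiperiodic in their times. Define *$Q$-polynomials* and their norm as before, counting each $Q$ as degree two. They do not depend on $N$. Substituting the definition of $Q$ does not increase the norm.

Let $\mathcal I$ be the ideal of finite sums of integrals $\int\mathcal E(x_0)Q(x_1)\cdots Q(x_p)\,dm$. The *cost* of such a representation is the total variation of its measures. Let $\mathfrak A$ be the completion of the $Q$-polynomials modulo the closure of $\mathcal I$. It is a commutative unital Banach algebra. Rotations preserve $\mathcal I$, and so does $\theta$, because $\theta\mathcal E(s,s')=-\mathcal E(1-s,1-s')$. Both act isometrically on $\mathfrak A$.

Let $\mathcal S\subset\mathcal B$ be the set of solutions of $\mathcal E=0$ with supremum norm at most one.

**Lemma E.1.**

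1. *For every $D$ and $\epsilon>0$ there is a finite set of $Q$-polynomials with the following property. Every $Q$-polynomial of degree and norm at most $D$ is the sum of a member of this set, a term of norm at most $\epsilon$, and an element of $\mathcal I$. The degrees and the cost are uniformly bounded.*
2. *The character space of $\mathfrak A$ is $\mathcal S$, with the uniform topology.*
3. *The $Q$-polynomials with all times in $(0,1/2)$ are dense in $\mathfrak A$.*

*Proof.* By the definition of $\mathcal E$ and antisymmetry, $(Q-G_0)(x)-(Q-G_0)(x')$ is a term of norm at most $2\lambda|x-x'|_1$ plus an element of $\mathcal I$ of cost at most four. Every nonzero generator is, up to sign, $Q(x)$ with $x$ in the triangle $0\le s'<s<1$. There $G_0=1$. Move the arguments one at a time to a fine finite net in this triangle. The result lies in a bounded subset of a finite-dimensional space, which proves (1).

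The same argument shows that $Q-G_0$ is a Lipschitz $\mathfrak A$-valued function, and that the formal integrals are Bochner integrals in $\mathfrak A$. Characters are therefore exactly the evaluations at points of $\mathcal S$. By equicontinuity, pointwise and uniform convergence agree on $\mathcal S$. This proves (2).

For (3), we show that $Q$ is a real-analytic $\mathfrak A$-valued function on the strip $0<s-s'<1$. There

$$\frac{\partial_sQ(s,s')}{2\lambda}=\int_{s'}^sQ(s,u)^{q-1}Q(u,s')\,du-\int_s^{s'+1}Q(u,s)^{q-1}Q(u,s')\,du.$$

Antisymmetry gives a similar formula for $\partial_{s'}Q$. All arguments stay in the strip.

Write $u$ as a convex combination of the endpoints. Each integral becomes an affine length factor times an average of products of $q$ copies of $Q$. Each copy is composed with an affine map that is $1$-Lipschitz in $\ell^\infty$. By induction $Q$ is smooth. Let $k!\,a_k$ be the supremum norm of its $k$th derivative, as a multilinear form on $\ell^\infty$. Then

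$$(k+1)a_{k+1}\le[z^k]\;8\lambda(1+2z)\Big(\sum_ja_jz^j\Big)^q.$$

So $\sum a_kz^k$ is majorized by the solution of $a'=8\lambda(1+2z)a^q$ with $a(0)=1$. That solution is analytic near zero, so $Q$ is real-analytic.

A bounded functional vanishing on $Q(x)$ for an open set of $x$ in the strip thus vanishes on every $Q(x)$. The Hahn–Banach theorem gives (3). ∎

The next lemma transfers bounds on $\mathcal S$ to finite $N$.

**Lemma E.2.** *For every $D$ there is $C$ such that the following holds for large $N$ and $k,d\le\ln^4N$. Let $X_1,\dots,X_k$ be $Q$-polynomials of degree and norm at most $D$, each bounded by $1/2$ on $\mathcal S$. Let $\Lambda(Y)=\langle ZY\rangle$ for some $Q$-polynomial $Z$. Suppose that*

$$|\Lambda(R)|\le b,\qquad\big|\Lambda(\mathcal E(x)XR)-N^{-1}\Lambda(\mathcal D_x(XR))\big|\le b$$

*for all $x$, all subproducts $X$ of $X_1\cdots X_k$, and all monomials $R$ of degree at most $d+Ck$. Then $|\Lambda(X_1\cdots X_kR)|\le Cb$ whenever $\deg R\le d$.*

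For $Z=1$, the hypotheses hold with $b=1$ by (7).

*Proof.* By Lemma E.1, the admissible factors form a precompact subset of $\mathfrak A$ with spectral radii at most $1/2$. Cover this set by finitely many balls of radius $0.1$ centered in it. The centers commute, so a product of $i$ centers has norm $O(0.6^i)$. A product of $j$ admissible factors then has norm $O(0.7^j)$ in $\mathfrak A$.

Fix $j$ making this less than $1/8$, and call such a product a *block*. Apply Lemma E.1(1) to blocks with $\epsilon=1/8$. Each member of the finite set that is used has quotient norm below $1/4$. Fixing one decomposition for each such member, we can write every block as $E+I$, where $\|E\|_1\le1/2$ and $I\in\mathcal I$. The degrees and the cost are at most a constant $C_1\ge1$.

We claim that a product of $h$ blocks and a monomial has $|\Lambda|\le4C_1b$. This holds for $h=0$. For the induction step, replace one block by $E+I$. The term with $E$ contributes at most $2C_1b$.

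In the term with $I$, replace $\mathcal E(x)$ by $N^{-1}\mathcal D_x$, at an error of at most $C_1b$. Apply the Leibniz rule and expand any differentiated block into monomials. This gives terms with at most $h-1$ blocks and total weight $O(\ln^4N/N)$, which proves the claim.

Each step raises the degree of the monomial by $O(1)$, so the hypotheses always apply. Finally, fewer than $j$ factors are left over after forming blocks. Expanding them into monomials costs a constant factor. ∎

### E.2 Discarding the other solutions

We use three classical theorems.

- **Shilov's idempotent theorem** [18]. The indicator of an open and closed set of characters is the Gelfand transform of an element of the algebra.
- **The Bochner–Raikov theorem** [18]. A positive functional on a commutative unital Banach algebra with isometric involution is integration against a positive measure on the characters that respect the involution.
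- **Widder's theorem** [19]. If $g$ is continuous on $(0,1)$ and $g(s+s')$ is a positive semidefinite kernel on $(0,1/2)$, then $g$ is the two-sided Laplace transform of a positive measure.

**Proposition E.3.** *If $\lambda$ is regular, then $\sup|\mu_p|=O(N^{-p/3})$ for every fixed $p$.*

*Proof.* Fix $0<\xi<1$. Let $\tau$ be a sufficiently small absolute constant times $\xi$, and let $n=\lfloor\ln^2N\rfloor$.

**Step 1: An approximate projector.** By (9) and regularity, $G$ is isolated in $\mathcal S$. Shilov's theorem and Lemma E.1(3) give a $Q$-polynomial $P$, with times in $(0,1/2)$, such that

$$|P|\le\tau\ \text{ at }G,\qquad|1-P|\le\tau\ \text{ on }\mathcal S\setminus\{G\}.$$

Every rotated or reflected copy of $P$ obeys the same bounds. Introduce the majority polynomials

$$M_k(P)=\sum_{i>k}\binom{2k+1}iP^i(1-P)^{2k+1-i}.$$

They satisfy $1-M_k(P)=M_k(1-P)$ and

$$M_k'=(2k+1)\binom{2k}k\big(P(1-P)\big)^k,\qquad M_k-M_{k-1}=\binom{2k-1}k(2P-1)\big(P(1-P)\big)^k.\tag{11}$$

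Put $\Pi=M_n(P)$, and let $\Pi_1,\Pi_2$ be any rotated or reflected copies of it. Call $Z$ *negligible* if $|\langle ZR\rangle|\le(\xi/2)^n$ for all monomials $R$ of degree at most $\ln^4N$. For large $N$ and $n\le p\le n+q$, the following are negligible:

$$\Pi(1-\Pi),\quad\Pi-\Pi_1,\quad\Pi-\Pi_1\Pi_2,\quad M_n'(P),\quad(1-\Pi)\prod_{j=1}^p\widetilde Q(x_j).\tag{12}$$

To see this, use the identities

$$\begin{aligned}\Pi-\Pi_1&=\Pi(1-\Pi_1)-(1-\Pi)\Pi_1,\\ \Pi-\Pi_1\Pi_2&=\Pi(1-\Pi_1)+\Pi\Pi_1(1-\Pi_2)-(1-\Pi)\Pi_1\Pi_2.\end{aligned}$$

Each expression in (12) then expands into products with total coefficient weight at most $100^n$. Each product has at most $7n$ factors, all bounded by $2$ on $\mathcal S$. Moreover, $n$ of its factors can be taken of the form $P_1(1-P_2)$ or $(1-P)\widetilde Q(x)$, where $P_1,P_2$ are copies of $P$. These are bounded by $2\tau$ on $\mathcal S$.

After rescaling the factors, Lemma E.2 with $Z=1$ gives the bound $C(100\cdot4^7\tau)^n$. This is at most $(\xi/2)^n$ by the choice of $\tau$. The bound is unchanged if we multiply by up to $n$ further factors $P(1-P)/(4\tau)$.

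**Step 2: Normalization.** Let $\Lambda(Y)=\langle\Pi Y\rangle$ and

$$b_d=\max\Big\{\xi^n,\ \sup_{\deg R\le d}|\Lambda(R)|\Big\},$$

where $R$ ranges over monomials. Odd monomials contribute zero. By the remark after (6), we may assume that the times of $R$ are distinct modulo $1/2$.

Let $R$ have even degree $d$, with $2\le d\le2\ln^3N$. Rotate a half circle through half a turn. The number of fields inside it changes in unit steps, from some $i$ to $d-i$, and it changes at least once. So some half circle splits the fields into groups of sizes $d/2-1$ and $d/2+1$.

Let $\Pi_1$ be the copy of $\Pi$ in that half circle, and let $\Pi_2$ be its reflection. Replace $\Pi$ by $\Pi_1\Pi_2$ using (12). Apply the Cauchy–Schwarz inequality for reflection positivity, and then undo the replacement. Since $b_d$ is nondecreasing, this gives

$$b_d\le(1+2^{1-n})\sqrt{b_{d-2}\,b_{d+2}}.$$

Thus $\ln b_d+2^{1-n}d^2$ is convex over these even $d$. Also $b_0\ge\xi^n$, while $b_d\le e^{O(n)}$ for all $d$ because $\|\Pi\|_1\le e^{O(n)}$. Convexity gives

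$$b_d\le b_0\,e^{O(d/\ln N)}\qquad(d\le\ln^3N).\tag{13}$$

**Step 3: The weight $\langle\Pi\rangle$ is small.** Suppose that $|\Lambda(1)|>\xi^n$ along a sequence of $N$. Let $\Omega$ be an ultrafilter limit of $\Lambda/b_0$ on $Q$-polynomials. By (13) it has norm at most one. By (12), it is rotation invariant and reflection positive, and $\Omega(1)=1$.

Equation (7) gives

$$\Lambda(\mathcal E(x)Y)-N^{-1}\Lambda(\mathcal D_xY)=N^{-1}\langle M_n'(P)(\mathcal D_xP)Y\rangle.\tag{14}$$

By (12) and (13), $\Omega$ vanishes on $\mathcal I$ and descends to $\mathfrak A$. By Lemma E.1(3), $\Omega(\theta(X)X)\ge0$ for *every* $X\in\mathfrak A$. The Bochner–Raikov theorem represents $\Omega$ by a probability measure $m$ on $\mathcal S$, with $\theta X=\overline X$ on its support.

We now identify this support. For an integer $k\ne0$, let $X=\int_0^1e^{2\pi iku}Q(s+u,s'+u)\,du$. The map $\theta$ both reverses time and conjugates scalars. Hence $\theta X$ has the same frequency as $X$ under rotations, and $\theta(X)X$ has nonzero frequency. Rotation invariance gives $\int|X|^2dm=0$. So every point of the support is a translation-invariant kernel $g(s-s')$. It satisfies $g(1-s)=g(s)$ and $g(0^+)=1$.

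Next take $X$ and times $s_j$ in the half circle $(0,1/2)$. Apply reflection positivity to $\Pi X\sum_jz_j\chi_i(s_j)$, average over $i$, and pass to the limit. This gives

$$\int|X|^2\sum_{j,l}\bar z_jz_l\,g(1-s_j-s_l)\,dm\ge0.$$

Such $X$ are dense in the continuous functions on the support, by Lemma E.1(3) and Stone–Weierstrass. So $g(s+s')$ is positive semidefinite for every $g$ in the support. Widder's theorem and the symmetry of $g$ put it in the form (8). By Lemma D.1, $g=G$. Thus $\Omega$ is evaluation at $G$, and $\Omega(M_j(P))\to0$ as $j\to\infty$.

On the other hand, apply Lemma E.2 to $\Lambda$, with $1\le k\le n$ factors $P(1-P)/(4\tau)$ and $d=\deg P$. By (13), (14) and the last sentence of Step 1, its hypotheses hold with $b=2^kb_0$. Then (11) gives

$$|\Lambda(M_k-M_{k-1})|\le C'(32\tau)^kb_0,$$

with $C'$ independent of $k$ and $N$. Also $\Lambda(1-M_n)=o(b_0)$ by (12). Summing over $j<k\le n$ and taking the limit shows that $\Omega(M_j(P))\to1$. This is a contradiction, so $b_0=\xi^n$ for large $N$.

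**Step 4: Closing the recursion.** For $n\le p\le n+q$ and large $N$, (12) and (13) give

$$|\mu_p|\le2^pb_{2p}+(\xi/2)^n\le(3\xi)^n.$$

Choose $L\ge1$ with $\sum_j\|\mathsf A_{p,j}\|L^{-j}\le2^{-q}$ for all $p$, and take $\xi=1/(4L)$. Put

$$u_p=L^p\sup|\mu_p|,\qquad v_p=2^{p-n}+N^{-p/3},\qquad h=\max_{0\le p\le n+q}u_p/v_p.$$

We have $u_p\le v_p$ for $p=0$ and for $n\le p\le n+q$. For $1\le p<n$, (10) gives

$$u_p\le\big(\tfrac12+O(nN^{-1/3})\big)\,h\,v_p.$$

Hence $h\le1$, which proves the proposition. ∎

## F The expansion at every temperature

Suppose $\lambda$ is regular. Substitute (10) into itself, stopping a term when it reaches $\mu_0$. For a term containing $N^{-g}\mu_p$, each substitution raises $p+3g$ by at least one. After $3g_0$ rounds, Proposition E.3 bounds every unfinished term by $O(N^{-g_0})$. For fixed $p$ and $g_0$ we obtain, uniformly in the times,

$$\mu_p=\sum_{g<g_0}N^{-g}\mu_{p,g}+O(N^{-g_0}).\tag{15}$$

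Each $\mu_{p,g}$ is a finite sum of compositions of the operators in (10), applied to $1$. In particular, $N\mu_2$ converges to

$$\operatorname{Cov}=(1-K)^{-1}\Phi,\qquad\Phi\big((s,s'),(u,u')\big)=G(s,u')G(s',u)-G(s,u)G(s',u').$$

**Proposition F.1.** *Every $\lambda\ge0$ is regular. The kernel $G$ and all $\mu_{p,g}$ are analytic in $\lambda$, in supremum norm, on a common complex neighborhood of $[0,\infty)$.*

*Proof.* **Translation-invariant modes.** Suppose $f=Kf$ and $f$ depends only on $s-s'$. Put $h=G^{q-2}f$. The antiperiodic Fourier coefficients of $G$ are purely imaginary, so Parseval's identity gives

$$\int_0^1G^{q-2}|f|^2=\sum_\omega\overline{\hat h}\,\hat f=-(q-1)\lambda\sum_\omega|\hat G|^2|\hat h|^2\le0.$$

Since $G>0$ on $(0,1)$, we get $f=0$. So $1-K$ is invertible on translation-invariant kernels. By (9), the analytic implicit function theorem, and the continuity in Lemma D.1, $G$ is analytic near $[0,\infty)$.

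Since $K=0$ at $\lambda=0$, the analytic Fredholm theorem shows that $(1-K)^{-1}$ is meromorphic there. It remains to exclude real poles.

**No real poles.** Suppose $\lambda_*>0$ is a pole. Applying $1-K$ to both sides verifies that

$$(1-K)^{-1}f=f+\tfrac12(q-1)\lambda\int\operatorname{Cov}(\cdot,y)\,G(y)^{q-2}f(y)\,dy.$$

So $\operatorname{Cov}$ also has a pole at $\lambda_*$. Let $\Xi\ne0$ be its leading Laurent coefficient, obtained as a limit through regular values $\lambda\downarrow\lambda_*$.

From $\mu_2$, the kernel $\Xi(x,y)$ inherits symmetry and rotation invariance. It also inherits reflection positivity: $\Xi(\theta x,y)$ is positive semidefinite for $x,y\in(0,1/2)^2$. Since $(1-K)\Xi=0$, we have $\Xi\in V\otimes V$, where $V=\ker(1-K)$.

The space $V$ is finite-dimensional and consists of continuous kernels. Decompose it by frequency, so that elements of $V_k$ have the form $e^{2\pi iks'}f(s-s')$. We showed above that $V_0=0$.

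Restriction of $V$ to $(0,1/2)^2$ is injective. Indeed, for each difference $|s-s'|<1/2$, the variable $s'$ ranges over an interval, which separates the frequencies. Continuity and antiperiodicity then determine each $f$ everywhere. So every linear functional on $V$ is a finite combination of evaluations in $(0,1/2)^2$.

The antilinear map $f\mapsto\overline{f(\theta\,\cdot)}$ preserves each $V_k$. Reflection positivity therefore says that $\Xi$ defines a positive semidefinite Hermitian form on $V^*$. Rotation invariance gives $\Xi\in\bigoplus_{k\ne0}V_{-k}\otimes V_k$, so all diagonal blocks of this form vanish. A positive semidefinite form with zero diagonal is zero, contradicting $\Xi\ne0$.

Thus $(1-K)^{-1}$ is analytic near $[0,\infty)$, and so are the operators in (10). ∎

## G Completing the algorithm

We use the following form of Barvinok's interpolation method.

**Lemma G.1.** *Let $f$ be analytic and bounded by a constant on a fixed neighborhood of a segment $[0,z_*]$. Then $f(z_*)$ can be computed to error $e^{-b}$, for large $b$, in $\operatorname{poly}(b)$ operations from either of the following:*

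1. *its first $O(b)$ Taylor coefficients at zero;*
2. *its values, to a suitable accuracy $e^{-O(b)}$, at $O(b)$ equally spaced points of a sufficiently short fixed real interval $[0,h]$.*

*Proof.* There is a polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=z_*$ that maps a disk of radius greater than one into the neighborhood [20, Lemma 2.2.3]. The Taylor series of $f\circ\phi$ converges geometrically at $1$. Its truncation at order $d=O(b)$ is a linear combination of the Taylor coefficients of $f$ through order $d$, with weights at most $C^d$. This proves (1).

For (2), interpolate $f$ at $2d$ points of $[0,h]$. Hermite's remainder formula bounds the error on $|z|\le h$ by $O((C'h)^{2d})$. By Cauchy's estimate, the coefficients through order $d$ have error $O((C'^2h)^d)$. Choose $h$ small enough to beat $C^d$. By Lagrange's formula, errors in the values grow by at most $e^{O(d)}$. ∎

For complex $z=(z_1,\dots,z_r)$, define $c_\pi(z)$ by replacing $\psi_{a_j}(t_j)$ in $F_a$ with $e^{z_jH}\psi_{a_j}e^{-z_jH}$. This is an entire function of $z$. The table consists of its values at $z=it$.

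**Lemma G.2 (Imaginary times).** *Fix $\pi$ and $\kappa'>0$. For $1>s_1>\dots>s_r>0$, the number $c_\pi(\beta s)$ can be computed to error $N^{-\kappa'}$ in $\operatorname{polylog}N$ operations, uniformly in $s$.*

*Proof.* Let $\pi$ have $k$ vertices and $p$ pairs. By Duhamel's formula and (6), contracting $\Theta_k$ with any $\delta_{\pi'}$ gives

$$\pm(\beta\sigma i^{q/2})^kN^p\int_{[0,1]^k}\langle Q(x_1)\cdots Q(x_p)\rangle\,du.$$

The sign is explicit. The $x_j$ are the pairs of times selected by $\pi'$ from the $s_j$ and the vertex times $u$. The Gram matrix of the $\delta_\pi$ is $N^p(1+O(1/N))$. So it suffices to compute these integrals and solve a well-conditioned linear system of constant size.

By (15), we need only boundedly many coefficients of the integrals in powers of $1/N$. By Proposition F.1, each is analytic and bounded on a fixed neighborhood of $[0,\lambda]$, uniformly in $s$.

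Their Taylor coefficients at $\lambda=0$ come from solving $\mathcal E=0$ and (10) order by order. This is triangular, because $K=O(\lambda)$. At order $j$, every function involved has boundedly many time variables. On each ordering of these variables, allowing ties, it is a polynomial of degree $O(j)$. Products, substitutions and integrals of such functions take $\operatorname{poly}(j)$ operations. Apply Lemma G.1(1) with $b=O(\log N)$. ∎

Call $z$ *admissible* if $\beta\ge\operatorname{Re}z_1\ge\dots\ge\operatorname{Re}z_r\ge0$ and $|\operatorname{Im}z_j|\le|t_j|$ for all $j$.

**Lemma G.3 (Uniform analyticity).** *For fixed $\pi$, $\beta$ and $t$, the function $c_\pi$ is bounded, uniformly in large $N$, on a fixed neighborhood of the admissible set.*

*Proof.* The number $c_\pi$ is zero or, up to sign, the expectation of $k$ coupling derivatives of $F_a$. Take $d$ further derivatives in $z$ at an admissible point. They produce nested commutators with $H$.

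Expand these as a sum over $I_1,\dots,I_d$ of $\prod_j(2\sigma J_{I_j})$ times a normalized trace with unitary Majorana probes. A term vanishes unless each $I_j$ meets $\{a_1,\dots,a_r\}$ or an earlier set. This leaves at most $(r+qd)N^{q-1}$ choices for $I_j$. By Hölder's inequality, each normalized trace obeys the second bound in (4).

Apply the Leibniz rule for the $k$ coupling derivatives, and then Gaussian integration by parts. Each factor $J_{I_j}$ falls into one of three cases.

- It is removed by one of the $k$ derivatives. This determines $I_j$, and the total weight is at most $2k$.
- It is paired with an earlier factor. This determines $I_j$. Charging its $\sigma$ to the partner leaves total weight at most $2d$.
- It is paired with a later factor, or becomes a derivative of the trace. The total weight is at most $2\sigma^2(1+T)(r+qd)N^{q-1}=2(1+T)(r+qd)$.

Those of the $k$ derivatives that act on the trace contribute factors $\sigma T\le1$. So every derivative of order $d$ is at most

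$$\big(C_qT(d+k+r)\big)^d\le e^{k+r}(eC_qT)^d\,d!.$$

The Taylor series about any admissible point is therefore bounded on a polydisk of fixed radius. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $\eta/2$ in place of $\eta$, and with $\alpha$ so small that $\gamma_q/(1-\alpha)\le\gamma_q+\eta/2$. Its hypotheses hold for large $N$, and its exponent $C$ depends only on $q,r,\eta,A$. It requires boundedly many numbers $c_\pi(it)$, each to inverse-polynomial accuracy.

The entries for $W$ are given directly by Lemma G.2. For the others, put $s_j=1-j/(r+1)$ and

$$z_j(\zeta)=\beta s_j(1+\zeta^2)+\zeta t_j,\qquad f(\zeta)=c_\pi(z(\zeta)).$$

On the segment from $\zeta=0$ to $\zeta=i$, the point $z(\zeta)$ is admissible, and $z(i)=it$. By Lemma G.3, $f$ is bounded on a fixed neighborhood of this segment.

For small real $\zeta$, the $z_j(\zeta)$ are real and strictly decreasing in $(0,\beta)$. There Lemma G.2 evaluates $f$ to any inverse-polynomial accuracy. Lemma G.1(2), with $b=O(\log N)$, then gives $f(i)$ to the required accuracy.

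The whole table takes $\operatorname{polylog}N$ operations, so the total time is $O(N^C\varepsilon^{-\gamma_q-\eta})$. ∎
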